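# A Short Proof of the Capacity of Private Information Retrieval from Uncoded Storage Constrained Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

In private information retrieval (PIR), a user downloads one of $K$ messages from $N$ non-colluding databases, none of which may learn which message is wanted. Suppose that each database holds, in uncoded form, at most a fraction $\mu\in[1/N,1]$ of all message bits. Attia, Kumar and Tandon proved that the optimal normalized download cost is the lower convex hull of the points $\left(\frac tN,\,1+\frac1t+\cdots+\frac1{t^{K-1}}\right)$, $t=1,\dots,N$. We give a short, self-contained proof of this theorem for all $(N,K,\mu)$, with no symmetry or linearity assumption.

The new part is the converse. We run the Sun–Jafar argument for replicated databases with one extra conditioning variable: at step $k$, a genie leaves a bit that has $r$ copies hidden with probability $r^{-(k-1)}$. One application of the chain rule links consecutive steps, the $K$ steps telescope, and Jensen's inequality finishes the proof.

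## 1 Introduction

A user who reads from a distributed storage system may not want the system to know what is being read. Private information retrieval, introduced by Chor et al. [1], formalizes this requirement. For long messages, a scheme is judged by the number of bits downloaded per desired bit. Sun and Jafar [2] showed that if each of $N$ non-colluding databases holds all $K$ messages, the optimal cost is $1+\frac1N+\cdots+\frac1{N^{K-1}}$. Their converse decodes one message at a time and loses a factor $1/N$ at each step.

PIR from databases that hold only part of the data, in uncoded form, was studied by Abdul-Wahid et al. [3], who gave a scheme for every storage level. Attia, Kumar and Tandon [4] proved this scheme optimal. Their converse has three stages:

1. Averaging over orderings of the databases and subsets of the messages gives a two-index recursion. It unrolls into a bound with nested harmonic sums, valid also for coded storage.
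2. For uncoded storage, these sums are evaluated through two further recursions.
3. The resulting linear program is solved in each of $N-1$ storage regimes.

The achievability part has since become simple. Tian, Sun and Chen [5] found a short optimal code for replicated databases. Woolsey, Chen and Ji [6] and Guo, Zhou and Tian [7] showed that a cyclic placement suffices, and Zhu et al. [8] studied the minimum sub-packetization. The capacity result has also been extended to decentralized [9] and heterogeneous [10] storage. The converse in [10] invokes the first two stages above, and we are not aware of an earlier proof of the general converse that avoids them.

**Summary of Contributions–** We prove the capacity theorem of [4] without any of the three stages. The obstacle to repeating the Sun–Jafar argument is that a bit with $r$ copies should lose a factor $1/r$ per step, while one answer can mix bits with different values of $r$. We therefore move the factors from outside the entropies into the conditioning. The bits are listed from most to least replicated, and a genie reveals a random initial segment of the list. The chain rule along the list then gives each bit its own factor (Lemma 2). The remaining entropy steps are those of [2].

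Lemma 2 draws on two classical ideas. Its counting step is the one in the chain-rule proof of Shearer's lemma (see [11], and [12] for orderings by degree). Writing a monotonically weighted sum of increments as an average over a random threshold is the device behind the Lovász extension [13]. Our achievability proof combines the constructions of [5, 6, 7], and we claim no novelty for it. The proofs below assume only the basic properties of entropy.

### 1.1 Notation

We write $[a:b]=\{a,\dots,b\}$, which is empty if $b<a$. Bold letters denote tuples of random variables, and $\mathbf X_{\mathcal S}=(X_i)_{i\in\mathcal S}$. We abbreviate $\mathbf X_{[1:i-1]}$ as $\mathbf X_{<i}$. The integers modulo $t$ are denoted by $\mathbb Z_t$. Entropies are in bits.

## 2 Storage Constrained PIR: Problem Statement

We use the model of [4]. The messages $\mathbf W=(W_1,\dots,W_K)$ have $L$ bits each, and all $KL$ bits are independent and uniform. For $n\in[1:N]$, database $\mathrm{DB}_n$ stores a function $Z_n$ of the messages, with

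$$H(Z_n)\le \mu KL. \tag{1}$$

To retrieve $W_k$, the user sends queries $\mathbf Q^{[k]}=(Q_1^{[k]},\dots,Q_N^{[k]})$ and receives answers $\mathbf A^{[k]}=(A_1^{[k]},\dots,A_N^{[k]})$. The queries are independent of the messages, and each database computes its answer from its query and its storage:

$$I(\mathbf W;\mathbf Q^{[k]})=0, \tag{2}$$

$$H(A_n^{[k]}\mid Q_n^{[k]},Z_n)=0. \tag{3}$$

The *correctness* and *privacy* constraints are, for all $k,k'$ and $n$,

$$H(W_k\mid \mathbf Q^{[k]},\mathbf A^{[k]})\le\varepsilon, \tag{4}$$

$$(Q_n^{[k]},A_n^{[k]},\mathbf W)\sim(Q_n^{[k']},A_n^{[k']},\mathbf W), \tag{5}$$

where $\sim$ denotes equality in distribution. Let $D$ be the number of downloaded bits. The converse uses only that

$$D\ge H(\mathbf A^{[k]}\mid\mathbf Q^{[k]})\quad\text{for all }k. \tag{6}$$

It therefore also covers the expected download when answer lengths depend on the queries. The scheme in Section 6 has a fixed download and $\varepsilon=0$.

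### 2.1 Uncoded Storage Assumption

A placement is *uncoded* if each $Z_n$ is a subset of the $KL$ message bits and every bit is stored at least once. Different messages may be placed differently.

List the bits of all messages together as $X_1,\dots,X_{KL}$, in such an order that

$$r_1\ge r_2\ge\cdots\ge r_{KL}\ge1, \tag{7}$$

where $r_i$ is the number of databases that store $X_i$. Let $\mathcal B_k$ be the set of indices $i$ for which $X_i$ belongs to $W_k$. Summing (1) over the databases gives

$$\frac1{KL}\sum_{i=1}^{KL}r_i\le\mu N. \tag{8}$$

The optimal normalized download cost $D^*(\mu)$ is the infimum of the limiting values of $D/L$ over sequences of schemes with uncoded placement, $L\to\infty$ and $\varepsilon=o(L)$. The capacity is $1/D^*(\mu)$.

## 3 Main Result and Discussions

We first state a lower bound in which each bit is charged according to its own number of copies.

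**Theorem 1.** *For every uncoded placement, every scheme satisfying (2)–(6) obeys*

$$D+K\varepsilon\ \ge\ \sum_{k=1}^K\ \sum_{i\in\mathcal B_k}\frac1{r_i^{\,k-1}}. \tag{9}$$

**Remark 1.** If every $r_i$ equals $N$, the right side of (9) is $L(1+\frac1N+\cdots+\frac1{N^{K-1}})$, the bound of [2].

Theorem 1 gives the converse half of the capacity theorem.

**Theorem 2** (Attia, Kumar and Tandon [4, Theorem 2]). *Let $N,K\ge1$ and*

$$\tilde D(t)\triangleq 1+\frac1t+\cdots+\frac1{t^{K-1}}.$$

*For PIR from $N$ non-colluding databases with uncoded storage, the function $D^*(\mu)$ on $[1/N,1]$ is the lower convex hull of the points $\big(t/N,\tilde D(t)\big)$, $t\in[1:N]$.*

Theorem 1 is proved in Section 4, and Theorem 2 in Sections 5 and 6.

**Example 1** ($N=K=3$). The converse decodes $W_1,W_2,W_3$ in turn, in the presence of genies $G_0,G_1,G_2$ respectively. These reveal bits with the following probabilities.

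| Genie | Reveals nothing | Reveals the bits with 3 copies | Reveals the bits with 2 or 3 copies |
|---|---|---|---|
| $G_0$ | $1$ | $0$ | $0$ |
| $G_1$ | $1/3$ | $1/6$ | $1/2$ |
| $G_2$ | $1/9$ | $5/36$ | $3/4$ |

A bit with $r$ copies thus stays hidden with probabilities $1$, $1/r$ and $1/r^2$. Each step adds to the lower bound the expected number of hidden bits of the message being decoded. Rotating the order of the messages and averaging gives

$$D/L\ \ge\ 3y_1+\tfrac74y_2+\tfrac{13}9y_3-o(1),$$

where $y_r$ is the fraction of all bits that have $r$ copies. The coefficient of $y_r$ is at least $\max\{\frac{17-5r}4,\frac{85-11r}{36}\}$, and $\sum_r ry_r\le3\mu$. Hence $D^*(\mu)\ge\max\{\frac{17-15\mu}4,\frac{85-33\mu}{36}\}$. These are the two segments of the optimal trade-off.

**Remark 2.** The bound for arbitrary storage in [4, Theorem 1] is not needed here. Since it is of separate interest, the Appendix gives a short derivation of it.

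## 4 Proof of Theorem 1: Lower Bound for Any Uncoded Placement

For $j\in[0:K-1]$, let $T_j$ be a random index in $[1:KL+1]$, independent of the messages and queries, with

$$\Pr(T_j\le i)=r_i^{-j},\qquad i\in[1:KL].$$

This is a valid distribution because, by (7), $r_i^{-j}$ is non-decreasing in $i$ and at most $1$. Define the genie

$$G_j\triangleq(T_j,\mathbf X_{<T_j}).$$

It leaves $X_i$ hidden with probability $r_i^{-j}$. In particular $T_0=1$, so $G_0$ is a constant.

The first lemma is the usual consequence of privacy.

**Lemma 1.** *Let $G$ be a fixed function of $(\mathbf W,T)$, where $T$ is independent of the messages and queries. Then $H(A_n^{[k]}\mid\mathbf Q^{[k]},G)$ does not depend on $k$.*

**Proof:** By (3), the pair $(A_n^{[k]},G)$ is a function of $(Q_n^{[k]},\mathbf W,T)$. By (2), it is therefore independent of the other queries given $Q_n^{[k]}$. So the entropy equals $H(A_n^{[k]}\mid Q_n^{[k]},G)$, which does not depend on $k$ by (5). ∎

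The second lemma is the key step. It replaces the inequality $H(\mathbf A\mid\cdot)\ge\frac1N\sum_nH(A_n\mid\cdot)$ of the replicated case.

**Lemma 2.** *Let $k\in[1:K-1]$ and $V=(\mathbf Q^{[k]},\mathbf W_{[1:k]})$. Then*

$$H(\mathbf A^{[k]}\mid V,G_{k-1})\ \ge\ \sum_{n=1}^NH(A_n^{[k]}\mid V,G_k).$$

**Proof:** Let $Y$ be $\mathbf A^{[k]}$ or one of its components. Since $Y$ is determined by $V$ and the message bits, the chain rule gives, for every $\tau\in[1:KL+1]$,

$$H(Y\mid V,\mathbf X_{<\tau})=\sum_{i\ge\tau}I(X_i;Y\mid V,\mathbf X_{<i}).$$

Average over $\tau=T_j$. The $i$-th term is present with probability $r_i^{-j}$, so

$$H(Y\mid V,G_j)=\sum_{i=1}^{KL}r_i^{-j}\,I(X_i;Y\mid V,\mathbf X_{<i}). \tag{10}$$

We claim that for every $i$,

$$\sum_{n=1}^NI(X_i;A_n^{[k]}\mid V,\mathbf X_{<i})\ \le\ r_i\,I(X_i;\mathbf A^{[k]}\mid V,\mathbf X_{<i}). \tag{11}$$

If $X_i$ belongs to $\mathbf W_{[1:k]}$, both sides vanish, so assume that it does not. If $\mathrm{DB}_n$ does not store $X_i$, then $(A_n^{[k]},V,\mathbf X_{<i})$ is a function of the queries and of bits other than $X_i$. It is thus independent of $X_i$, and the $n$-th term is zero. Each of the remaining $r_i$ terms is at most $I(X_i;\mathbf A^{[k]}\mid V,\mathbf X_{<i})$. This proves (11).

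Multiply (11) by $r_i^{-k}$, sum over $i$, and apply (10) to both sides. ∎

We now prove Theorem 1. For $k\in[1:K]$, define

$$h_k\triangleq H(\mathbf A^{[k]}\mid\mathbf Q^{[k]},\mathbf W_{[1:k-1]},G_{k-1}),\qquad b_k\triangleq\sum_{i\in\mathcal B_k}r_i^{-(k-1)}.$$

For $k<K$,

$$
\begin{aligned}
h_k+\varepsilon
&\overset{(a)}{\ge}H(W_k,\mathbf A^{[k]}\mid\mathbf Q^{[k]},\mathbf W_{[1:k-1]},G_{k-1})\\
&\overset{(b)}{=}b_k+H(\mathbf A^{[k]}\mid\mathbf Q^{[k]},\mathbf W_{[1:k]},G_{k-1})\\
&\overset{(c)}{\ge}b_k+\sum_{n=1}^NH(A_n^{[k]}\mid\mathbf Q^{[k]},\mathbf W_{[1:k]},G_k)\\
&\overset{(d)}{=}b_k+\sum_{n=1}^NH(A_n^{[k+1]}\mid\mathbf Q^{[k+1]},\mathbf W_{[1:k]},G_k)\\
&\overset{(e)}{\ge}b_k+h_{k+1}.
\end{aligned}
$$

Here $(a)$ is the correctness constraint (4). Step $(b)$ is the chain rule, since $H(W_k\mid\mathbf Q^{[k]},\mathbf W_{[1:k-1]},G_{k-1})$ is the expected number of bits of $W_k$ that $G_{k-1}$ leaves hidden, namely $b_k$. Step $(c)$ is Lemma 2, step $(d)$ is Lemma 1 with $G=(\mathbf W_{[1:k]},G_k)$, and $(e)$ is subadditivity of entropy.

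For $k=K$, steps $(a)$ and $(b)$ give $h_K+\varepsilon\ge b_K$. Adding the $K$ inequalities yields $h_1+K\varepsilon\ge\sum_kb_k$. Finally, $h_1=H(\mathbf A^{[1]}\mid\mathbf Q^{[1]})\le D$ by (6), which proves (9). ∎

## 5 Proof of Theorem 2: Lower Bound for General $(N,K,\mu)$

Theorem 1 holds for every numbering of the messages. Average it over the $K$ cyclic shifts of the numbering. Each message takes each position once, so

$$D+K\varepsilon\ \ge\ \frac1K\sum_{i=1}^{KL}\tilde D(r_i). \tag{12}$$

Up to normalization, the right side is the objective of the linear program in [4].

Let $f$ be the piecewise linear function on $[1,N]$ that interpolates $\tilde D$ at the integers. Each function $x^{-j}$, $j\ge0$, is convex and non-increasing for $x\ge1$, and hence so are $\tilde D$ and $f$. In particular, $\mu\mapsto f(\mu N)$ is the lower convex hull in Theorem 2. By (12), Jensen's inequality and (8),

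$$\frac{D+K\varepsilon}L\ \ge\ \frac1{KL}\sum_{i=1}^{KL}f(r_i)\ \ge\ f\Big(\frac1{KL}\sum_{i=1}^{KL}r_i\Big)\ \ge\ f(\mu N).$$

Letting $L\to\infty$ with $\varepsilon=o(L)$ gives $D^*(\mu)\ge f(\mu N)$. ∎

## 6 Proof of Theorem 2: Achievability for General $(N,K,\mu)$

### 6.1 Storage Placement for $\mu=t/N$

Following [6, 7], cut every message into $N$ equal sub-messages. For $p\in[1:N]$, store the $p$-th sub-message of every message at the databases $p,p+1,\dots,p+t-1$, with indices modulo $N$. Each database then holds $\frac tNKL$ bits.

This creates $N$ blocks, each consisting of $K$ sub-messages replicated at $t$ databases. The user treats the blocks separately, with independent randomness.

### 6.2 PIR Scheme for $\mu=t/N$

If $t=1$, the user downloads everything, at cost $K=\tilde D(1)$. For $t\ge2$ we use the code of [5], run on all shifts of the query so that the download has fixed length.

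Label the $t$ databases of a block by $\mathbb Z_t$. Let the $k$-th sub-message consist of $(t-1)t^K$ bits $w_k(c,a)$, indexed by $c\in\mathbb Z_t^K$ and $a\in\mathbb Z_t\setminus\{0\}$. Set $w_k(c,0)=0$.

To retrieve message $\theta$, the user draws $v$ uniformly from $\mathbb Z_t^K$ and sends $v+ne_\theta$ to database $n\in\mathbb Z_t$, where $e_\theta$ is the $\theta$-th unit vector. A database that receives $q$ returns the bits

$$\bigoplus_{k=1}^Kw_k(c,\,q_k-c_k),\qquad c\in\mathbb Z_t^K\setminus\{q\}.$$

The omitted sum, with $c=q$, is zero, so the user knows it as well.

- **Privacy:** Whatever $\theta$ is, each database receives one uniform vector for each of its blocks. These vectors are independent of each other and of the messages, and the answering rule does not involve $\theta$. Hence (5) holds.

- **Correctness:** Fix $c$. The sum from database $n$ is $w_\theta(c,v_\theta+n-c_\theta)\oplus s_c$, where $s_c$ does not depend on $n$. As $n$ runs over $\mathbb Z_t$, so does $v_\theta+n-c_\theta$. The value $0$ gives $s_c$, and the other values then give all $t-1$ bits $w_\theta(c,a)$.

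- **Download cost:** Each of the $t$ databases sends $t^K-1$ bits, so the cost per desired bit is
$$\frac{t\,(t^K-1)}{(t-1)\,t^K}=\tilde D(t).$$

### 6.3 Memory Sharing

Let $\mu N=t+\alpha$, with $t\in[1:N-1]$ and $0<\alpha<1$. Suppose first that $\alpha$ is rational. For suitably divisible $L$, apply independent copies of the scheme with parameter $t$ to a fraction $1-\alpha$ of every message, and of the scheme with parameter $t+1$ to the rest. Each database stores exactly $\mu KL$ bits, and

$$D/L=(1-\alpha)\tilde D(t)+\alpha\tilde D(t+1)=f(\mu N).$$

If $\alpha$ is irrational, approach it from below by rationals and use the continuity of $f$. Thus $D^*(\mu)\le f(\mu N)$ for all $\mu\in[1/N,1]$, and Theorem 2 is proved. ∎

## 7 Conclusions

The converse for PIR from uncoded storage constrained databases needs only one entropy inequality beyond those of the replicated case, namely Lemma 2. The proof also explains the formula: on average over the order of the messages, a bit with $r$ copies is charged the cost of PIR from $r$ replicated databases, and the storage constraint bounds the mean of $r$. Step (11) relies on the placement being uncoded, and the argument does not determine the trade-off for coded storage.

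## Appendix: The Bound for Arbitrary Storage

This appendix is not used above. It condenses the argument of [4] for the following bound, keeping that paper's idea of conditioning on the contents of whole databases.

**Proposition** ([4, Theorem 1]). *Let $Z_1,\dots,Z_N$ be arbitrary functions of the messages. Let $\lambda_{(n,k)}$ be the average of $H(W_j\mid\mathbf W_{\mathcal K},\mathbf Z_{\mathcal N})/L$ over $|\mathcal N|=n$, $|\mathcal K|=k$ and $j\notin\mathcal K$. If (2)–(6) hold with $\varepsilon=o(L)$, then*

$$\frac DL\ \ge\ 1+\sum_{k=1}^{K-1}\ \sum_{1\le n_1\le\cdots\le n_k\le N}\frac{\lambda_{(N-n_1,k)}}{n_1\cdots n_k}-o(1).$$

**Proof:** Put $R_j(\mathcal K,\mathcal N)=H(\mathbf A^{[j]}\mid\mathbf Q^{[j]},\mathbf W_{\mathcal K},\mathbf Z_{\mathcal N})$. For $j\in\mathcal K$ and $j'\notin\mathcal K$,

$$
\begin{aligned}
\sum_{n\notin\mathcal N}\big[R_j(\mathcal K,\mathcal N)-R_j(\mathcal K,\mathcal N\cup\{n\})\big]
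&\overset{(a)}{\ge}\sum_{n\notin\mathcal N}H(A_n^{[j]}\mid\mathbf Q^{[j]},\mathbf W_{\mathcal K},\mathbf Z_{\mathcal N})\\
&\overset{(b)}{\ge}R_{j'}(\mathcal K,\mathcal N)\\
&\overset{(c)}{\ge}H(W_{j'}\mid\mathbf W_{\mathcal K},\mathbf Z_{\mathcal N})+R_{j'}(\mathcal K\cup\{j'\},\mathcal N)-\varepsilon.
\end{aligned}
$$

For $(a)$, the $n$-th bracket is the conditional mutual information between $\mathbf A^{[j]}$ and $Z_n$, and each of these determines $A_n^{[j]}$ given the queries. Step $(b)$ uses Lemma 1, subadditivity, and the fact that the conditioning determines the answers from $\mathcal N$. Step $(c)$ uses (2) and (4).

Let $\rho(m,k)$ be the average of $R_j(\mathcal K,\mathcal N)/L$ over $|\mathcal N|=N-m$, $|\mathcal K|=k$ and $j\in\mathcal K$. Averaging the display gives, for $m\in[1:N]$ and $k\in[1:K-1]$,

$$m\,[\rho(m,k)-\rho(m-1,k)]\ \ge\ \lambda_{(N-m,k)}+\rho(m,k+1)-o(1).$$

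Since $\rho(0,k)=0$,

$$\rho(m,k)\ \ge\ \sum_{n=1}^m\frac{\lambda_{(N-n,k)}+\rho(n,k+1)}n-o(1).$$

By (2), (4) and (6), $D/L\ge1+\rho(N,1)-o(1)$. Substituting the last display for $k=1,\dots,K-1$ in turn, and using $\rho(m,K)=0$, gives the result. ∎
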